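\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bo}{\boldsymbol{\omega}}
\newcommand{\bn}{\boldsymbol{\nu}}
\newcommand{\tm}{\widetilde{m}}

\begin{document}

\title[Convergence of every agent in swarm-based random descent]{Swarm-Based Random Descent:\\ Convergence of Every Agent at the Optimal Rate}
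\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the swarm-based random descent method of Tadmor and Zengino\u{g}lu. Its line search demands from each agent a descent proportional to its mass, so it gives no control of the light agents. The known convergence rate concerns a subsequence of the leading agents, and deteriorates with the mass transfer parameter $q$. We show that the random directions supply the missing descent. For analytic losses in dimension $d\geq2$, almost surely every agent that stays in the swarm converges to a critical point along a path of finite length. With {\L}ojasiewicz exponent $\beta$, the error decays like $n^{-\beta/(2-\beta)}$, and exponentially if $\beta=2$. These rates are optimal and do not depend on $q$. An agent cannot approach a strict saddle unless it lands on it exactly or its relative mass tends to one. An example shows that convergence of all agents fails without randomization.
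\end{abstract}

\maketitle
\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction. The fate of the light agents}

We are concerned with the Swarm-Based Random Descent (SBRD) method of Tadmor and Zengino\u{g}lu \cite{TZ} for minimizing a non-convex loss $F$ on $\R^d$. It is the randomized version of the swarm-based gradient descent (SBGD) of Lu, Tadmor and Zengino\u{g}lu \cite{LTZ}. There are $N$ agents, with positions $\bx^n_i$ and with masses $m^n_i\geq0$ that add up to one. Each iteration has two stages.

\smallskip\noindent
{\bf Mass transfer}. Let $i_n$ be the lowest agent, ties being broken by index, and call $\bX^n_-:=\bx^n_{i_n}$ the \emph{minimizer}. Every other agent hands to $i_n$ the mass $\eta^n_im^n_i$, where
\begin{equation}\label{eq:mass}
\eta^n_i=\Big(\frac{F(\bx^n_i)-F^n_{\min}}{F^n_{\max}-F^n_{\min}+\epsilon_0}\Big)^q,\qquad q\geq1,\quad\epsilon_0\geq0 .
\end{equation}
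Here $F^n_{\min},F^n_{\max}$ are the extreme heights in the swarm, and $0/0:=0$. The new masses define the relative masses $\tm^{n+1}_i=m^{n+1}_i/\max_jm^{n+1}_j$. We write $\bX^n_+$ for the position at time $n$ of the agent that is heaviest after the transfer.

Implementations also discard and merge agents. We allow any \emph{removal rule} which, on the basis of the past, deletes agents other than $i_n$ at the start of iteration $n$ and gives their mass to the remaining agents. This covers elimination, merging into the lower agent, and no removal at all. An agent that is never removed is a \emph{survivor}.

\smallskip\noindent
{\bf Random directions and backtracking}. An agent at a critical point stays there. Otherwise, with $\bn=\nabla F(\bx^n_i)/|\nabla F(\bx^n_i)|$, it moves to
\begin{equation}\label{eq:step}
\bx^{n+1}_i=\bx^n_i-h|\nabla F(\bx^n_i)|\,\bo,\qquad\bo=r\bn+\sqrt{1-r^2}\,\bu .
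\end{equation}
Given the past, $r$ and $\bu$ are independent, $r$ is uniform in $[\frac12(1+\tm^{n+1}_i),1]$, and $\bu$ is a uniform unit vector orthogonal to $\bn$. The step size $h$ is the first of $h_0,\gamma h_0,\gamma^2h_0,\ldots$ for which
\begin{equation}\label{eq:armijo}
F(\bx^{n+1}_i)\leq F(\bx^n_i)-\tfrac12\lambda\tm^{n+1}_ih|\nabla F(\bx^n_i)|^2 .
\end{equation}
The parameters $h_0>0$ and $\gamma,\lambda\in(0,1)$ are arbitrary. SBGD takes $\bo=\bn$ and omits the factor $\frac12$ in \eqref{eq:armijo}.

\smallskip\noindent
{\bf Known convergence results}. The descent guaranteed by \eqref{eq:armijo} vanishes with the mass, and even the minimizer may be very light. For $F\in C^2$, it is shown in \cite[\S3]{TZ} that
\begin{equation}\label{eq:oldsum}
\sum_n\min\big\{|\nabla F(\bX^n_-)|,|\nabla F(\bX^n_+)|\big\}^{2(q+1)}<\infty ,
\end{equation}
so that a subsequence of the $\bX^n_\pm$ tends to a critical point. For analytic $F$ with {\L}ojasiewicz exponent $\beta\in(1,2]$, see \eqref{eq:loj}, the main error estimate \cite[Theorem 3.3]{TZ} reads
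\begin{equation}\label{eq:oldrate}
F(\bX^n_-)-F_\infty\lesssim n^{-\frac{\beta}{2(q+1)-\beta}}\quad\text{along a subsequence},\qquad F_\infty:=\lim_nF(\bX^n_-).
\end{equation}
At a nondegenerate minimum this gives $n^{-1/q}$, while the experiments of \cite{TZ} favor $q=4$ and $q=8$. It is remarked there, without proof, that $q+1$ can be lowered to $q$. Rates along subsequences of SBGD minimizers are given in \cite[\S5]{LTZ}. Neither result addresses the other agents.

\smallskip\noindent
{\bf Main results}. Let $d\geq2$. For $F\in C^2$ we replace \eqref{eq:oldsum} by
\[
\E\sum_n|\nabla F(\bx^n_i)|^2\leq C\qquad\text{for \emph{every} agent }i,
\]
with $C$ independent of $N$ and $q$ (Proposition \ref{prop:sum}). Our main result, Theorem \ref{thm:main}, states that for analytic $F$, almost surely every survivor converges to a critical point $\bx^*_i$, and
\begin{equation}\label{eq:newrate}
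F(\bx^n_i)-F(\bx^*_i)\lesssim
\begin{cases}n^{-\frac{\beta}{2-\beta}},&\beta<2,\\ e^{-cn},&\beta=2,\end{cases}
\end{equation}
along the whole sequence. The rate is optimal, and its asymptotic constant involves neither $N$, $q$ nor $d$. The minimizers obey this rate in every realization (Proposition \ref{prop:sure}). Theorem \ref{thm:main} also bounds the expected number of iterations with gradient at least $\varepsilon$ by $C\varepsilon^{\beta-2}$, or $C\log(1/\varepsilon)$ if $\beta=2$; compare the count $\varepsilon^{-2(q+1)}$ behind \eqref{eq:oldsum}. Finally, Theorem \ref{thm:saddle} shows that agents which keep exploring do not approach strict saddles, even degenerate or non-isolated ones.

These are local results, and we make no general claim about reaching the global minimum. If the removal rule leaves a single agent, then the method ends as backtracking gradient descent, for which \eqref{eq:newrate} is classical. The new information in that case is in the bounds that are uniform in $N$.

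\subsection{Why randomization secures descent}
For a massless agent, \eqref{eq:armijo} only forbids going up. Such an agent may jump back and forth across a valley while hardly losing height, and in SBGD this happens for an open set of initial data (\S\ref{sec:cycle}). To waste a step, however, the agent must land very close to its own level set. We show that a random direction is unlikely to do so, at every scale of the gradient.

The idea that random sampling can replace a sufficient decrease test appears in Glasmachers' analysis of the (1+1) evolution strategy \cite{Gl}. There the samples have a density in $\R^d$ and progress is measured by the volume of sublevel sets. Here the samples lie on spheres, and we need progress of order $|\nabla F|^2$. Counting steps that succeed with a fixed conditional probability is familiar from methods with random models, e.g.\ \cite{CS}, which keep a fixed sufficient decrease test. The passage from sufficient decrease to finite length, and to the exponents in \eqref{eq:newrate}, is the classical argument of \cite{Lo,AMA,AB}. Descent in conditional expectation alone would not give the endpoint rate almost surely \cite{YJLY}.

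Avoidance of saddles through noise goes back to Pemantle \cite{Pe}, whose strategy of proving a uniform escape probability we follow. For deterministic descent from random initial data see \cite{Lee}, and \cite{MB} for a modified backtracking rule. Among later swarm-based methods, Ding, Guerra, Li and Tadmor \cite{DGLT} prove global convergence in the mean-field limit for a different dynamics, driven by Brownian motion.

\section{Descent without mass. Two probabilistic estimates}

Throughout, $d\geq2$ and $F\in C^2(\R^d)$. As in \cite{TZ}, the agents are assumed to stay in a fixed compact set $\Omega$. This is automatic if they start in a bounded sublevel set. Fix a closed ball $B$ containing all points within distance $h_0\max_\Omega|\nabla F|$ of $\Omega$. Let $L>0$ bound $\|D^2F\|$ on $B$, and let $\varpi$ be the modulus of continuity of $D^2F$ on $B$. A constant is \emph{uniform} if it depends only on $F,\Omega,\lambda,\gamma,h_0$. Thus it does not depend on $N$, $q$, $\epsilon_0$, the removal rule or the initial data.

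Let $\cF_n$ denote the history of the swarm just before the directions of iteration $n$ are drawn. We follow one agent, drop its index, and write
\[
g_n=|\nabla F(\bx^n)|,\qquad\Delta_n=F(\bx^n)-F(\bx^{n+1}),\qquad m_n=\tm^{n+1}_i .
\]
Its random draws are $r_n,\bu_n,\bo_n$. Once the agent is removed, we freeze its position and set $g_n=0$. The general results below, except Proposition \ref{prop:sure}, use nothing about the masses beyond the fact that $m_n\in[0,1]$ is $\cF_n$-measurable.

A trial step $h\leq1/L$ lowers $F$ by at least $h(r_n-\frac12)g_n^2\geq\frac12m_nhg_n^2$, so it is accepted. Hence all step sizes lie in the finite set $\cH=\{h_0,\gamma h_0,\ldots,h_*\}$, where $h_*$ is the first trial step not exceeding $1/L$. Put $J=\#\cH$ and $\Lambda=1+h_0L$. Then
\begin{equation}\label{eq:basic}
|\bx^{n+1}-\bx^n|\leq h_0g_n,\qquad g_{n+1}\leq\Lambda g_n,\qquad\Delta_n\geq\tfrac12\lambda h_*m_ng_n^2 .
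\end{equation}

\subsection{Small gradients --- descent in one step}

\begin{lemma}\label{lem:one}
There is an absolute constant $C_0$ such that, if $0<t\leq\lambda/4$ and $h_0\varpi(h_0g_n)\leq2t$, then
\[
\PP\big(\Delta_n<th_*g_n^2\ \big|\ \cF_n,\bu_n\big)\leq C_0Jt^{1/3}.
\]
\end{lemma}

\begin{proof}
If $g_n=0$ or $m_n\geq\frac12$, the event is empty by \eqref{eq:basic}. Otherwise $r=r_n$ has density at most $4$ on $[\frac12,1]$. Fix $\bu=\bu_n$ and put $H=D^2F(\bx^n)$. For $h\in\cH$, Taylor's formula gives
\[
F(\bx^n)-F(\bx^n-hg_n\bo)=hg_n^2\big(\phi_h(r)+R\big),\qquad\phi_h(r)=r-\tfrac h2\langle H\bo,\bo\rangle,\quad|R|\leq t .
\]
Since $\Delta_n\geq0$, the event forces $|\phi_h(r)|\leq2t$ for some $h\in\cH$. It suffices to show that, for each $h$, these $r$ form a set of measure $O(t^{1/3})$ with an absolute constant.

Substitute $r=(1+\tau^2)^{-1/2}$ with $0\leq\tau\leq\sqrt3$. Then $\bo=r(\bn+\tau\bu)$, and
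\[
\psi(\tau):=r^{-2}\phi_h(r)=\sqrt{1+\tau^2}-\tfrac h2\big\langle H(\bn+\tau\bu),\bn+\tau\bu\big\rangle .
\]
The last term is quadratic in $\tau$. Therefore, whatever $H$ is,
\[
|\psi'''(\tau)|=3\tau(1+\tau^2)^{-5/2}\geq3\tau/32 .
\]
Also, $|\phi_h|\leq2t$ implies $|\psi|\leq8t$.

We now use the standard sublevel set argument, cf.\ \cite{CCW}. Let $[a,2a]\subset(0,\sqrt3]$. If $\{|\psi|\leq8t\}\cap[a,2a]$ has measure greater than $3\ell$, it contains four points with gaps at least $\ell$. Their third divided difference equals $\psi'''(\xi)/6$ for some $\xi\in[a,2a]$, and has modulus at most $\frac43\cdot8t\ell^{-3}$. Thus $3a/32\leq64t\ell^{-3}$, and the set has measure $O((t/a)^{1/3})$. Since $|dr/d\tau|\leq2a$ there, the corresponding $r$ have measure $O(a^{2/3}t^{1/3})$. Summing over $a=2^{-j}\sqrt3$, $j\geq1$, completes the proof.
\end{proof}

Set
\[
t_0=\min\{\lambda/4,(2C_0J)^{-3}\},\qquad\kappa=t_0h_*,
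\]
and fix $\delta_0>0$ with $h_0\varpi(h_0\delta_0)\leq2t_0$. Note that $\kappa$ depends only on $\lambda,\gamma,h_0,L$. We call step $n$ \emph{good} if $\Delta_n\geq\kappa g_n^2$. By Lemma \ref{lem:one},
\begin{equation}\label{eq:good}
\PP(\text{step $n$ is good}\mid\cF_n,\bu_n)\geq\tfrac12\qquad\text{whenever }g_n\leq\delta_0 .
\end{equation}

\subsection{Arbitrary gradients --- descent in two steps}
The restriction in \eqref{eq:good} is needed. For $F(\bx)=x_1(|\bx|^2-1)^2$ and $h_0=1$, a massless agent at the origin moves to the unit sphere with no descent at all. Its gradient vanishes there, however. The next lemma shows that, with high probability, two steps either produce descent or make the gradient much smaller.

Let $\sigma$ be the uniform probability measure on $\mathbb S^{d-1}$. When $g_n>0$ and $m_n\leq\frac12$, the conditional law of $\bo_n$ has a density with respect to $\sigma$. This density is at most twice the one for $m_n=0$, which is a rotation of a fixed integrable function. So for every $\varepsilon>0$ there is $K_\varepsilon$, depending only on $\varepsilon$ and $d$, such that for all Borel $0\leq f\leq1$,
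\begin{equation}\label{eq:dom}
\E[f(\bo_n)\mid\cF_n]\leq K_\varepsilon\int f\,d\sigma+\varepsilon\qquad\text{on }\{g_n>0,\ m_n\leq\tfrac12\}.
\end{equation}

\begin{lemma}\label{lem:two}
For each $\varepsilon\in(0,1)$ there is a uniform $\zeta=\zeta(\varepsilon)>0$ such that
\[
\PP\big(\Delta_n+\Delta_{n+1}<\zeta g_n^2\ \text{ and }\ g_{n+2}>\varepsilon g_n\ \big|\ \cF_n\big)\leq\varepsilon .
\]
\end{lemma}

\begin{proof}
For non-critical $\bx\in\Omega$, with $g=|\nabla F(\bx)|$, define
\[
G_\bx(\by)=g^{-2}\big(F(\bx+g\by)-F(\bx)\big).
\]
These functions satisfy $G_\bx(0)=0$ and $|\nabla G_\bx(0)|=1$, and their Hessians are bounded on bounded sets, uniformly in $\bx$. Hence they form a precompact family in $C^1_{\rm loc}(\R^d)$.

For $G\in C^1(\R^d)$ and $\zeta\geq0$, let $A(G,\zeta)$ be the set of pairs $(\bo,\bo')$ of unit vectors such that, for some $h,h'\in\cH$,
\[
|G(\bz)|\leq\zeta\ \text{ and }\ |\nabla G(\bz)|\geq\varepsilon,\qquad\text{where }\ \by=-h\bo,\quad\bz=\by-h'|\nabla G(\by)|\bo' .
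\]

We claim that $A(G,0)$ is a null set for $\sigma\otimes\sigma$. The set $\Sigma=\{G=0,\ \nabla G\neq0\}$ is a $C^1$ hypersurface, so its $(d-1)$-dimensional measure is sigma-finite. Two distinct spheres intersect in a set of zero $(d-1)$-dimensional measure. Hence only countably many spheres meet $\Sigma$ in positive measure. Fix $h,h'$. For almost every $\bo$, the point $\by$ is not the center of one of these spheres. If $\nabla G(\by)\neq0$, it follows that $\bz\notin\Sigma$ for almost every $\bo'$. If $\nabla G(\by)=0$, then $\bz=\by\notin\Sigma$. This proves the claim.

Next,
\begin{equation}\label{eq:null}
\sup_\bx\,(\sigma\otimes\sigma)\big(A(G_\bx,\zeta)\big)\to0\qquad\text{as }\zeta\downarrow0 .
\end{equation}
Indeed, given any $\bx_k$ and $\zeta_k\downarrow0$, pass to a subsequence with $G_{\bx_k}\to G$ in $C^1_{\rm loc}$. Since $\cH$ is finite, $\limsup_kA(G_{\bx_k},\zeta_k)\subset A(G,0)$. By Fatou's lemma the measures tend to zero.

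On the event in the lemma, $g_n>0$ and $g_{n+1}>\varepsilon g_n/\Lambda$. If $\zeta\leq\lambda h_*\varepsilon^2/(4\Lambda^2)$, then \eqref{eq:basic} forces $m_n,m_{n+1}\leq\frac12$ on this event. Moreover $(\bo_n,\bo_{n+1})\in A(G_{\bx^n},\zeta)$, because $\bx^{n+2}=\bx^n+g_n\bz$ for the accepted $h,h'$. Apply \eqref{eq:dom} with $\varepsilon/3$, first at time $n+1$ and then at time $n$. The probability is at most
\[
K_{\varepsilon/3}^2\,(\sigma\otimes\sigma)\big(A(G_{\bx^n},\zeta)\big)+2\varepsilon/3 ,
\]
which is at most $\varepsilon$ for small $\zeta$, by \eqref{eq:null}.
\end{proof}

\section{Convergence and error analysis}

\subsection{Convergence of every agent to the critical set}
Our bounds for individual agents are always uniform in $N$. To have the same uniformity for the minimizers, whose identity changes in time, we use the condition
\begin{equation}\label{eq:S}
\sigma\{\bo:\ F(\bx+R\bo)=F(\bx)\}=0\qquad\text{for all }\bx\in\Omega,\ R>0 .
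\end{equation}
For analytic $F$, it holds unless some level set contains a round sphere together with its center. We assume \eqref{eq:S} only where it is mentioned.

\begin{proposition}\label{prop:sum}
There is a uniform constant $C$ such that every agent satisfies
\begin{equation}\label{eq:sum}
\E\sum_{n\geq0}g_n^2\leq C .
\end{equation}
Consequently $\E\sum_n|\nabla F(\bX^n_\pm)|^2\leq CN$. Under \eqref{eq:S}, $\E\sum_n|\nabla F(\bX^n_-)|^2\leq C$.
\end{proposition}

\begin{proof}
Choose $\varepsilon$ with $\varepsilon^2+\varepsilon\Lambda^4\leq\frac12$, and take $\zeta$ from Lemma \ref{lem:two}. Either $g_{n+2}\leq\varepsilon g_n$, or the event of that lemma occurs, or $\zeta g_n^2\leq\Delta_n+\Delta_{n+1}$. Since always $g_{n+2}\leq\Lambda^2g_n$,
\[
\E g_{n+2}^2\leq\tfrac12\E g_n^2+\Lambda^4\zeta^{-1}\E(\Delta_n+\Delta_{n+1}).
\]
Sum over $n\leq T$ and use $\sum_n\Delta_n\leq M:=\max_\Omega F-\min_\Omega F$. This gives
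\[
\tfrac12\sum_{n\leq T}\E g_n^2\leq2\max_\Omega|\nabla F|^2+2\Lambda^4\zeta^{-1}M,
\]
which proves \eqref{eq:sum}. Summation over the agents gives the bound $CN$.

Now assume \eqref{eq:S}. The compactness argument used for \eqref{eq:null} shows that
\[
\sigma\Big\{\bo:\ \min_{h\in\cH}\big|F(\bx-h|\nabla F(\bx)|\bo)-F(\bx)\big|\leq\zeta\Big\}\to0\qquad\text{as }\zeta\downarrow0,
\]
uniformly on the compact set $\{\bx\in\Omega:|\nabla F(\bx)|\geq\delta_0\}$. Use this and \eqref{eq:dom} when $g_n\geq\delta_0$ and $m_n\leq\frac12$, and use \eqref{eq:good} or \eqref{eq:basic} otherwise. We obtain a uniform $\kappa_1>0$ with $\PP(\Delta_n\geq\kappa_1g_n^2\mid\cF_n)\geq\frac12$ in all cases. Since $i_n$ is $\cF_n$-measurable and $F(\bX^{n+1}_-)\leq F(\bx^{n+1}_{i_n})$,
\[
\E\big[F(\bX^n_-)-F(\bX^{n+1}_-)\big]\geq\tfrac12\kappa_1\,\E|\nabla F(\bX^n_-)|^2 .
\]
The left-hand sides add up to at most $M$.
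\end{proof}

\begin{theorem}\label{thm:C2}
Almost surely, $\nabla F(\bX^n_\pm)\to0$ along the whole sequence, and the limit set of each survivor is a connected set of critical points of equal height. If the critical points in $\Omega$ are isolated, then almost surely every survivor converges.
\end{theorem}

\begin{proof}
By \eqref{eq:sum}, $g_n\to0$ almost surely for each agent, so all limit points of a survivor are critical. They have equal height because $F(\bx^n)$ is monotone. By \eqref{eq:basic} the increments tend to zero, and a bounded sequence with this property has a connected limit set.
\end{proof}

\subsection{Finite length and optimal rates}
We say that $F$ has \emph{flatness} $\beta\in(1,2]$ if for each critical point $\bx^*\in\Omega$ there is $\mu>0$ with
\begin{equation}\label{eq:loj}
\mu|F(\bx)-F(\bx^*)|\leq|\nabla F(\bx)|^\beta\qquad\text{for all $\bx$ near $\bx^*$}.
\end{equation}
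By {\L}ojasiewicz's theorem \cite{Lo}, an analytic $F$ satisfies \eqref{eq:loj} at each critical point for some $\beta\in(1,2]$. By compactness, one $\beta$ serves for all of $\Omega$.

Let $V$ be the set of values of $F$ at its critical points in $\Omega$, and put $\rho(s)=\operatorname{dist}(s,V)$. Cover these critical points by finitely many neighborhoods in which \eqref{eq:loj} holds. Each neighborhood contributes one critical value, and $|\nabla F|$ is bounded below on the rest of $\Omega$. Hence $V$ is finite, and for some $\mu_0>0$,
\begin{equation}\label{eq:glob}
\mu_0\,\rho(F(\bx))\leq|\nabla F(\bx)|^\beta,\qquad\bx\in\Omega .
\end{equation}

\begin{theorem}\label{thm:main}
Let $d\geq2$, and let $F\in C^2$ have flatness $\beta$. Consider the SBRD iterations \eqref{eq:mass}--\eqref{eq:armijo} with any $N,q,\epsilon_0$ and any removal rule.

\smallskip\noindent
{\rm(i)} There is a uniform $C=C(\beta)$ such that, for every agent and all $0<\varepsilon\leq\frac12$,
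\begin{equation}\label{eq:count}
\E\,\#\{n:\ g_n\geq\varepsilon\}\leq
\begin{cases}C\varepsilon^{\beta-2},&\beta<2,\\ C\log(1/\varepsilon),&\beta=2,\end{cases}
\qquad\E\sum_n|\bx^{n+1}-\bx^n|\leq C .
\end{equation}
The first bound also holds for $|\nabla F(\bX^n_-)|$ in place of $g_n$, with constant $CN$ in general and with constant $C$ under \eqref{eq:S}.

\smallskip\noindent
{\rm(ii)} Almost surely, every survivor converges to a critical point $\bx^*$. For any pair $(\beta,\mu)$ satisfying \eqref{eq:loj} at $\bx^*$, its error $E_n=F(\bx^n)-F(\bx^*)$ obeys
\begin{equation}\label{eq:rate}
\begin{aligned}
\limsup_{n\to\infty}\ n^{\frac{\beta}{2-\beta}}E_n&\leq\Big(\frac{2\beta}{(2-\beta)\kappa\mu^{2/\beta}}\Big)^{\frac{\beta}{2-\beta}},&&\beta<2,\\
\limsup_{n\to\infty}\ \frac1n\log E_n&\leq-\frac{\kappa\mu}2,&&\beta=2 .
\end{aligned}
\end{equation}
Moreover,
\begin{equation}\label{eq:tail}
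\sum_{k\geq n}|\bx^{k+1}-\bx^k|=O(E_n^{\,b})\qquad\text{for every }0<b<1-1/\beta .
\end{equation}

\noindent
{\rm(iii)} Almost surely, the whole sequence $F(\bX^n_-)-F_\infty$ obeys \eqref{eq:rate}, with the constants of any survivor whose limit has height $F_\infty$. Every limit point of $\{\bX^n_-\}$ is the limit of such a survivor.
\end{theorem}

\begin{proof}
Let $I_n=\big(F(\bx^n)-\kappa g_n^2,\ F(\bx^n)\big]$. This interval is $\cF_n$-measurable. The intervals of the good steps are disjoint and lie in $I=[\min_\Omega F,\max_\Omega F]$. Hence \eqref{eq:good} gives, for every locally finite Borel measure $W$ on $\R$,
\begin{equation}\label{eq:occ}
\E\sum_{n:\,g_n\leq\delta_0}W(I_n)\leq2\,\E\sum_{n\ \rm good}W(I_n)\leq2W(I).
\end{equation}

\emph{Counting the steps.} Take $dW=(\rho(s)+\varepsilon^\beta)^{-2/\beta}ds$. If $\varepsilon\leq g_n\leq\delta_0$, then by \eqref{eq:glob},
\[
\rho+\varepsilon^\beta\leq\mu_0^{-1}g_n^\beta+\kappa g_n^2+g_n^\beta\leq Cg_n^\beta\qquad\text{on }I_n .
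\]
Therefore $W(I_n)\geq\kappa C^{-2/\beta}$. Since $V$ is finite, $W(I)$ is $O(\varepsilon^{\beta-2})$ if $\beta<2$, and $O(\log(1/\varepsilon))$ if $\beta=2$. The expected number of steps with $g_n>\delta_0$ is at most $C\delta_0^{-2}$, by Proposition \ref{prop:sum}. This proves the first bound in \eqref{eq:count}.

The same argument applies to the minimizers. Indeed, if step $n$ is good for agent $i_n$, then $F(\bX^{n+1}_-)\leq F(\bX^n_-)-\kappa|\nabla F(\bX^n_-)|^2$, so the corresponding intervals are again disjoint.

Finally, $\sum_ng_n=\int_0^{\max_\Omega|\nabla F|}\#\{n:g_n\geq\varepsilon\}\,d\varepsilon$ has uniformly bounded expectation, because $\beta>1$. With \eqref{eq:basic} this completes (i). In particular, every survivor converges almost surely, and its limit is critical.

\emph{The rate.} Let $\xi_n$ be the indicator that step $n$ is good. Since $g_n\to0$, \eqref{eq:good} and the strong law for bounded martingale differences give
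\[
\liminf_n\frac1n\sum_{k<n}\xi_k\geq\frac12\qquad\text{almost surely}.
\]
For large $n$, \eqref{eq:loj} yields $E_{n+1}\leq E_n-\kappa\xi_n(\mu E_n)^{2/\beta}$. We may assume that $E_n>0$ for all $n$. If $\beta=2$, then $E_{n+1}\leq e^{-\kappa\mu\xi_n}E_n$. If $\beta<2$, put $\alpha=2/\beta-1$; by convexity,
\begin{equation}\label{eq:ricc}
E_{n+1}^{-\alpha}\geq E_n^{-\alpha}+\alpha E_n^{-\alpha-1}(E_n-E_{n+1})\geq E_n^{-\alpha}+\alpha\kappa\mu^{2/\beta}\xi_n .
\end{equation}
Iterating these inequalities proves \eqref{eq:rate}.

\emph{The remaining length.} Apply \eqref{eq:occ} to the counting measure of $V$. Almost surely $F(\bx^*)\notin I_n$ for large $n$, that is, $\kappa g_n^2\leq E_n$. For such $n$ we have $\rho\leq E_n$ on $I_n$. Now apply \eqref{eq:occ} to $dW=\rho^{-\theta}ds$ for rational $\theta\in(0,1)$. Almost surely, $\sum_kg_k^2E_k^{-\theta}$ converges for every $\theta<1$, the sum being over large $k$ with $g_k>0$. With $\theta=b+1/\beta$, and for large $n$,
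\[
\sum_{k\geq n}g_k\leq\sum_{k\geq n}\frac{g_k^2}{(\mu E_k)^{1/\beta}}\leq\mu^{-1/\beta}E_n^{\,b}\sum_{k\geq n}g_k^2E_k^{-\theta}.
\]
This proves \eqref{eq:tail}.

For (iii), note that $F_\infty$ is the smallest limiting height of a survivor, and that $F_\infty\leq F(\bX^n_-)\leq F(\bx^n_i)$ for every survivor $i$. For large $n$, the minimizer is a survivor of limiting height $F_\infty$.
\end{proof}

For the minimizers, the exceptional null set can be removed at the price of a factor $N$. The argument uses the mass transfer in place of the randomness.

\begin{proposition}\label{prop:sure}
Let $F$ have flatness $\beta$. There is a uniform $c=c(\beta)>0$ such that, in every realization of SBRD or SBGD, for some $n_0$ and all $n>n_0$,
\[
F(\bX^n_-)-F_\infty\leq\Big(\frac{N}{c(n-n_0)}\Big)^{\frac{\beta}{2-\beta}}\ \ (\beta<2),\qquad
F(\bX^n_-)-F_\infty\leq Me^{-c(n-n_0)/N}\ \ (\beta=2).
\]
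\end{proposition}

\begin{proof}
Consider times after the last removal. Call a survivor \emph{low} if its height tends to $F_\infty$. Any other survivor eventually receives no mass, and has $\eta^n_i$ bounded away from zero, so its mass tends to zero. The heaviest agent has mass at least $1/N$, and is therefore eventually low.

In both methods the heaviest agent satisfies $\Delta_n\geq c'g_n^2$ with a uniform $c'>0$; for SBGD, every trial step $h\leq2(1-\lambda)/L$ is accepted. Some low agent is heaviest infinitely often, and its gradient tends to zero along those times. Thus $F_\infty\in V$.

Choose $n_0$ so that from then on the heaviest agent is low, and $\rho(F(\bx^n_i))=F(\bx^n_i)-F_\infty$ for all low agents. One of them is heaviest in at least $(n-n_0)/N$ of the steps $n_0\leq k<n$. At these steps its error satisfies $E_{k+1}\leq E_k-c'(\mu_0E_k)^{2/\beta}$, by \eqref{eq:glob}. At the other steps its error does not increase. We conclude as in the proof of \eqref{eq:rate}.
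\end{proof}

\subsection{Explorers avoid strict saddles}
A critical point is a \emph{strict saddle} if the Hessian there has a negative eigenvalue. Such limits cannot be excluded altogether, because the heaviest agent moves deterministically. For $F=x_1^2+(x_2^2-1)^2$, a single agent that starts on the line $x_2=0$ converges to the saddle at the origin. We show that only agents which become as heavy as the heaviest one can approach a saddle in this way.

\begin{theorem}\label{thm:saddle}
Let $F$ have flatness $\beta$, and let $D^2F$ be Lipschitz on $B$; both hold for analytic $F$. Almost surely, a survivor $i$ that converges to a strict saddle either lands on it after finitely many steps, or satisfies $\tm^n_i\to1$.
\end{theorem}

\begin{proof}
Fix $0<b<\beta-1$. By \eqref{eq:tail} and \eqref{eq:loj}, almost surely a survivor satisfies
\begin{equation}\label{eq:close}
\sup_{k\geq n}|\bx^k-\bx^*|\leq g_n^b\quad\text{and}\quad E_n\leq g_n
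\end{equation}
for all large $n$. For rational $a\in(0,1)$ and an integer $n_0$, let $\cB$ be the event that:
\begin{itemize}
\item the agent survives and converges to a critical point $\bx^*$, with $g_n>0$ for all $n$;
\item \eqref{eq:close} holds for all $n\geq n_0$, and $m_n\leq1-a$ infinitely often;
\item $H=D^2F(\bx^*)$ has an eigenvalue $\leq-2a$, and its nonzero eigenvalues have modulus at least $a$.
\end{itemize}
It suffices to prove $\PP(\cB)=0$. We shall find $p,\delta>0$ such that, for $n\geq n_0$,
\begin{equation}\label{eq:escape}
\PP(\cB\mid\cF_n)\leq1-p\quad\text{on }\ \big\{0<g_n\leq\delta,\ m_n\leq1-a,\ \lambda_{\min}(D^2F(\bx^n))\leq-a\big\}.
\end{equation}
On $\cB$ these conditions hold infinitely often, while $\PP(\cB\mid\cF_n)\to1$ almost surely on $\cB$ by L\'evy's zero--one law. So \eqref{eq:escape} implies $\PP(\cB)=0$.

Relabel time so that $n=0$, and put $g=g_0$ and $T=\lceil\log^2g\rceil$. Let $\bw$ be a unit eigenvector of $D^2F(\bx^0)$ with eigenvalue $-a_0\leq-a$, oriented so that $\langle\nabla F(\bx^0),\bw\rangle\geq0$. We first choose a large integer $K$, and then a small $\delta$ depending on $K$. The constants $c,c_1,C,C_1$ below do not depend on $K$ or $g$.

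\smallskip
\emph{Step 1. A favorable event.} Let $Z_k$ be the number of good steps among $1,\ldots,k$. Consider the requirements
\begin{itemize}
\item[(a)] $\langle\bo_0,\bw\rangle\geq\sqrt a/4$;
\item[(b)] for $1\leq k\leq K$, step $k$ is good and $\langle\bu_k,\bw\rangle\geq0$;
\item[(c)] for $K<k\leq T$, we have $\Delta_k\geq h_*k^{-6}g_k^2$ and $Z_k\geq k/4$.
\end{itemize}
On $\cB$ we have $0<g_k\leq Lg^b$ for all $k\geq0$. From the first $k$ at which this fails, we declare all steps good and all requirements fulfilled. This convention changes nothing on $\cB$. For small $\delta$ we have $Lg^b\leq\delta_0$ and $h_0\varpi(h_0Lg^b)\leq2T^{-6}$. Hence \eqref{eq:good} applies at all steps, and so does Lemma \ref{lem:one} with $t=k^{-6}$ for $K<k\leq T$, provided $K^{-6}\leq\lambda/4$.

Let $\bw^\perp$ be the component of $\bw$ orthogonal to $\bn=\nabla F(\bx^0)/g$. With probability at least some $p_d>0$, depending only on $d$, we have $r_0\leq1-a/4$ and $\langle\bu_0,\bw\rangle\geq\frac12|\bw^\perp|$. In that case
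\[
\langle\bo_0,\bw\rangle\geq\tfrac12\langle\bn,\bw\rangle+\tfrac{\sqrt a}4|\bw^\perp|\geq\tfrac{\sqrt a}4,
\]
which is (a). By \eqref{eq:good} and the symmetry of $\bu_k$, each step in (b) has conditional probability at least $\frac14$. Given (a) and (b), Lemma \ref{lem:one} and the Azuma--Hoeffding inequality show that (c) fails with probability at most
\[
\sum_{k>K}\big(C_0Jk^{-2}+e^{-k/8}\big)\leq\tfrac12
\]
for large $K$. So (a)--(c) hold with probability at least $p=\frac12p_d4^{-K}$. To prove \eqref{eq:escape}, we assume that (a)--(c) and $\cB$ all hold, and derive a contradiction. Write $D_k=F(\bx^0)-F(\bx^k)$.

\smallskip
\emph{Step 2. Initial growth.} Let $s_k=\langle\nabla F(\bx^k),\bw\rangle$, and let $h^{(k)}\geq h_*$ be the size of step $k$. By \eqref{eq:basic}, the first $K$ steps have length $O_K(g)$. Since the Hessian is Lipschitz,
\[
s_{k+1}=s_k+a_0h^{(k)}g_k\langle\bo_k,\bw\rangle+O_K(g^2),\qquad0\leq k<K .
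\]
For small $\delta$, (a) gives $s_1\geq cg$. If $k\geq1$ and $s_k\geq cg$, then (b) gives $g_k\langle\bo_k,\bw\rangle\geq s_k/2$, and hence $s_{k+1}\geq(1+ah_*/4)s_k$. Since step $K$ is good,
\begin{equation}\label{eq:seed}
D_{K+1}\geq\kappa s_K^2\geq c_1(1+ah_*/4)^Kg^2 .
\end{equation}

\emph{Step 3. A large descent forces a large gradient.} Let $1\leq k\leq T$ and $\bv=\bx^k-\bx^0$. By (b) and (c), $\Delta_l\geq\kappa l^{-6}g_l^2$ for $1\leq l\leq T$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:v}
|\bv|\leq h_0g+h_0\big(k^7D_k/\kappa\big)^{1/2}.
\end{equation}
By \eqref{eq:close}, $\|D^2F-H\|\leq Cg^b$ on the segment from $\bx^0$ to $\bx^k$. Therefore
\[
D_k\leq g|\bv|+\tfrac12|\langle H\bv,\bv\rangle|+Cg^b|\bv|^2,\qquad|H\bv|\leq g_k+g+Cg^b|\bv| .
\]
The condition on the spectrum of $H$ gives $|\langle H\bv,\bv\rangle|\leq|H\bv|^2/a$. Hence
\[
D_k\leq C\big(g_k^2+g^2+g|\bv|+g^b|\bv|^2\big).
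\]
Insert \eqref{eq:v}. The terms containing $D_k$ on the right can be absorbed, by Young's inequality and because $g^bT^7\to0$ as $g\to0$. For small $\delta$ we obtain
\begin{equation}\label{eq:rev}
D_k\leq C_1\big(g_k^2+k^7g^2\big),\qquad1\leq k\leq T .
\end{equation}

\emph{Step 4. The growth continues.} Put $\vartheta=\min\{1+ah_*/4,\ 1+\kappa/(2C_1)\}$. Take $K$ so large that $c_1\vartheta^{k/4}\geq2C_1(k+1)^7$ for all $k\geq K$. We claim that
\[
D_{k+1}\geq c_1\vartheta^{Z_k}g^2,\qquad K\leq k\leq T .
\]
For $k=K$ this follows from \eqref{eq:seed}. Suppose it holds for some $k<T$. As $Z_k\geq k/4$, we get $D_{k+1}\geq2C_1(k+1)^7g^2$, and then $g_{k+1}^2\geq D_{k+1}/(2C_1)$ by \eqref{eq:rev}. So $D_{k+2}\geq\vartheta D_{k+1}$ if step $k+1$ is good, and $D_{k+2}\geq D_{k+1}$ otherwise. This proves the claim.

Since $T\geq\log^2g$, we find $D_{T+1}\geq c_1\vartheta^{T/4}g^2>g$ for small $\delta$. But \eqref{eq:close} gives $D_{T+1}\leq E_0\leq g$, a contradiction.
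\end{proof}

\begin{remark}
A small change of the method removes both exceptions for generic losses. Replace $\tm^{n+1}_i$ in \eqref{eq:step}--\eqref{eq:armijo} by $\min\{\tm^{n+1}_i,\bar m\}$, with a fixed $\bar m\in(0,1)$. Theorems \ref{thm:main} and \ref{thm:saddle} hold for these capped masses. Let $F\in C^3$ have only nondegenerate critical points, so that $\beta=2$, and let no agent start at one of them. The law of each step has no atoms, so almost surely no agent ever lands on a critical point. Hence almost surely every survivor converges exponentially fast to a \emph{local minimum}.
\end{remark}

\section{Examples}

\subsection{The rates are optimal}
Let $F(\bx)=|\bx|^p$ with $p>2$. It has flatness $\beta=p/(p-1)$, and is analytic for even $p$. Let all agents start at nonzero points with $h_0p|\bx|^{p-2}\leq\frac12$. For each agent, $R_n=|\bx^n|$ is non-increasing and $R_{n+1}\geq R_n(1-h_0pR_n^{p-2})$. Hence $R_{n+1}^{2-p}\leq R_n^{2-p}+C$. In every realization, every survivor therefore satisfies, for $n\geq1$,
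\[
F(\bx^n)\geq cn^{-\frac p{p-2}}=cn^{-\frac\beta{2-\beta}},\qquad g_n\geq cn^{-\frac1{2-\beta}} .
\]
The same holds for the minimizers. So the exponents in \eqref{eq:count} and \eqref{eq:rate} cannot be improved for any $\beta\in(1,2)$. For $p=2$ and $h_0<\frac12$ we have $R_n\geq(1-2h_0)^nR_0$, so exponential decay is optimal for $\beta=2$.

\subsection{SBGD is trapped while SBRD finds the global minimum}\label{sec:cycle}
Consider the polynomial
\[
F(\bx)=f(|\bx|),\qquad f(R)=\frac{R^2\big((R^2-100)^2+1\big)}{9604}.
\]
Its global minimum $F(0)=0$ is nondegenerate, and it has a valley of local minima near $|\bx|=10$.

\begin{proposition}
Let $d\geq2$, $h_0=1$ and $q\epsilon_0\leq10^{-4}$. Take two agents of equal initial mass, with no removal, and with
\[
99<|\bx^0_1|^2<101,\qquad1.005<|\bx^0_2|<1.01 .
\]
Under SBGD, $|\nabla F(\bx^n_2)|\to2$ and $F(\bX^n_-)\geq1/98$ for all $n$. Under SBRD, almost surely $\bX^n_-\to0$ exponentially fast.
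\end{proposition}

\begin{proof}
The first agent always has height at most $202/9604$. On the shell $98\leq|\bx|^2\leq102$ we have $|\nabla F|<1$, so a step from this shell ends in $|\bx|>8$. There the height bound forces $(|\bx|^2-100)^2<4$. Hence the first agent stays in the shell, where $F\geq1/98$.

Put $S(R)=f'(R)-R$, so that $\bx-\nabla F(\bx)=-S(|\bx|)\,\bx/|\bx|$. We have $f'(1)=2$ and $f''(R)=(30R^4-2400R^2+20002)/9604$. Therefore $S(1)=1$, and
\[
0.8\leq S'\leq0.9,\qquad2\leq f'\leq2.02\qquad\text{on }[1,1.01].
\]
We show by induction that under SBGD the second agent always accepts $h=1$. If this holds before time $n$, then $R_n=|\bx^n_2|$ satisfies $0.005\cdot0.8^n\leq R_n-1\leq0.01$. The step $h=1$ thus lowers its height by at least
\[
2\big(R_n-S(R_n)\big)\geq0.2(R_n-1)\geq10^{-3}\cdot0.8^n .
\]
Up to time $n$, this agent is higher than the first one by more than $\frac12$. So it retains at each transfer a fraction $1-\eta_2\leq2q\epsilon_0$ of its mass, and $\tm^{n+1}_2\leq(2\cdot10^{-4})^{n+1}$. The required descent is at most $5\tm^{n+1}_2\leq10^{-3}\cdot0.8^n$, and the step is accepted. Consequently $R_n\downarrow1$, and the agent approaches a two-cycle at height $f(1)>1$.

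Under SBRD, a step from $|\bx|\leq1.01$ ends in $|\bx|\leq3.03$, and $f'>0$ on $(0,3.03]$. Hence $|\bx^n_2|$ is non-increasing, and the only critical point within its reach is the origin. Theorem \ref{thm:main} completes the proof.
\end{proof}

\subsection{Benchmark functions}
The Rastrigin, Rosenbrock and Styblinski--Tang functions tested in \cite{TZ} are entire and have bounded sublevel sets. They also satisfy \eqref{eq:S}. Indeed, an entire function that is constant on a subset of positive measure of a sphere is constant on that sphere. It is then constant on the complex curve $\bx+R(\cosh t,\mathrm{i}\sinh t,0,\ldots,0)$, where $\bx$ is the center and $R$ the radius. But all three functions are unbounded on every such curve: the quartic terms dominate for the two polynomials, and $\cos(2\pi x_2)$ dominates for Rastrigin. Thus all results of Section 3 apply to them, including the bounds for the minimizers that are uniform in $N$. The Ackley function is not differentiable at its minimum and is not covered.

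\end{document}
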